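\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\whp}{\emph{whp}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{A Short Proof of High Probability Work Efficient Semisorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hutton and Melrod showed that $n$ records can be semisorted in $O(n)$ work and
polylogarithmic depth with high probability. We give a short, elementary proof
of their theorem. For keys of $O(1)$ machine words, in the work-depth model with
arbitrary forking and compare-and-swap, our algorithm is always correct and
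takes $O(n)$ work and $O(\log n)$ depth with probability at least $1-n^{-c}$,
for any constant $c$.

The algorithm sorts the records by a single $4$-wise independent hash value,
following Rajasekaran and Reif, and then comparison-sorts the runs of equal keys
that are involved in collisions. Two keys can be adjacent at most twice as often
as the rarer one occurs. Given this observation, Chebyshev's inequality shows
that there are few such runs. The only other tail bound in the proof, including
the analysis of the integer sort, is the Chernoff lower tail for a binomial
variable.
\end{abstract}

\section{Introduction}

A randomized parallel primitive is easiest to build on when its work bound holds
with high probability (\whp), meaning with probability $1-n^{-\Omega(1)}$.
Bounds of this kind tend to be much harder to prove than bounds on the
expectation. Hashing is a common source of trouble, since all copies of a key
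share one hash value, and a single unlucky value can affect much of the input.

\paragraph{Semisorting.}
A semisort rearranges $n$ records so that the records of each key occupy one
interval. For keys in $[n]$, linear work \whp{} follows from the integer sort of
Rajasekaran and Reif~\cite{RR}; see also Bast and Hagerup~\cite{BH95}. For
general keys, Gu, Shun, Sun, and Blelloch~\cite{GSSB} obtained linear expected
work and logarithmic depth. The main theorem of Hutton and
Melrod~\cite[Theorem~3.1]{HM} gives linear work \whp, and their proof yields
depth $O(\log^5 n)$. That proof treats heavy and light keys separately, bounds
every light bucket using the concentration theorem for simple tabulation
hashing~\cite{PT}, rehashes each bucket until it has no collision, and controls
the total cost with a tail bound for weighted sums of geometric variables.
Another route to linear work \whp{} is to rename the keys into $[O(n)]$ with the
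parallel perfect hashing algorithm of Bast and Hagerup~\cite{BH91} and then
apply~\cite{RR}. The hashing step of that route is a substantial result in
itself.

\paragraph{Our contributions.}
We prove the theorem of~\cite{HM} in the same model, for keys of $O(1)$ words,
with depth $O(\log n)$. The contribution is the proof rather than the bounds.
Both routes above construct hash functions with no collisions on the input. We
draw one hash function, let it collide, and repair the output with one
comparison sort. This needs no perfect hashing, heavy/light distinction, bound
on the largest bucket, tabulation hashing, or sums of geometric variables. We
use no lemma of~\cite{HM}, and we prove the integer sorting and hashing facts
that we need. The graph algorithms of~\cite{HM} are not considered here.

\section{Preliminaries}

Throughout, $[k]:=\{0,\dots,k-1\}$ and $\lambda:=\lceil\log_2 n\rceil$.

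\subsection{Model and primitives}\label{sec:model}

As in~\cite{HM}, costs are measured in the work-depth model with arbitrary
forking, so a parallel loop adds $O(1)$ to the depth of its deepest iteration.
Words have $\Omega(\log n)$ bits. Word arithmetic, compare-and-swap, and drawing
a uniform integer from a given word-sized range have unit cost. Keys occupy
$O(1)$ words, as the constant-time hashing in~\cite{HM} also requires. We regard
them as integers in $U=[2^w]$ with $w\ge2$. Records are moved by pointer.

We need three standard deterministic primitives~\cite{JaJa}.
\begin{itemize}
\item \textbf{Scan and filter.} Prefix sums of $k$ numbers, and order-preserving
removal of unwanted entries from an array of length $k$, take $O(k)$ work and
$O(\log k)$ depth.

\item \textbf{Comparison sort.} Sorting $k$ items takes $O(k\log k)$ work and
$O(\log k)$ depth~\cite{Cole}. We use this only for $k=O(n/\lambda)$, where the
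work is $O(n)$.

\item \textbf{Counting sort.} Stably sorting $n$ records by a digit in
$[\lambda]$ takes $O(n)$ work and $O(\log n)$ depth. Each block of $\lambda$
consecutive records counts its digits sequentially. A scan of the $O(n)$
counters, ordered by digit and then by block, tells each block where to write
its records.
\end{itemize}

\subsection{Concentration bounds}

Chebyshev's inequality states that $\Pr[\,|X-\E X|\ge t\,]\le \Var[X]/t^2$ for
$t>0$. The Chernoff bound states that $\Pr[X\le\mu/2]\le e^{-\mu/8}$ when $X$ is
binomial with mean $\mu$. In particular, for such an $X$,
\begin{equation}\label{eq:chernoff}
\mu\ge 16\lambda\quad\Longrightarrow\quad \Pr[X\le\mu/2]\le n^{-2}.
\end{equation}

\subsection{Hashing}\label{sec:hashing}

A random function $h:U\to[m]$ is \emph{$4$-wise independent} if its values at
any four distinct keys are independent and uniform. Any such function that can
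be drawn and evaluated in $O(1)$ work will serve. For $m=n^{O(1)}$ a power of
two, a standard choice is that of Dietzfelbinger~\cite{D96}: put $Q:=2^{6w}$,
draw $a=(a_0,\dots,a_3)$ uniformly from $[Qm]^4$, and let
\[
h(x):=\left\lfloor \frac{(a_0+a_1x+a_2x^2+a_3x^3)\bmod Qm}{Q}\right\rfloor .
\]
For completeness, here is why it works. Let $V$ be the Vandermonde matrix of
four distinct keys. Then $0<|\det V|<Q$, so $\det V$ is an odd number times a
divisor of $Q$. Odd numbers are invertible modulo $Qm$, and
$V\operatorname{adj}(V)=(\det V)I$, so the image of $a\mapsto Va$ in $\Z_{Qm}^4$
contains $Qu$ for every integer vector $u$. Hence $Va$ and $Va+Qu$ have the same
distribution. The distribution of the four hash values is therefore invariant
under every translation of $\Z_m^4$, so it is uniform.

\section{Semisort}

Let $A$ be the input array, and let $N_x$ be the number of its records that have
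key $x$.

\subsection{Overview}

\subsubsection{The Rajasekaran--Reif framework}

The integer sort of~\cite{RR} can handle $n$ labels from a range of size
$\Theta(n\log n)$. It assigns each label to one of $\Theta(n/\log^2 n)$ buckets
by its low-order part, sizes an array for each bucket from a random sample, and
places the records by random probing. A few stable counting sorts then deal with
the high-order part. We use this method, with the block-by-block placement that
also appears in~\cite{GSSB,HM}. It does not need the buckets to be balanced.

\subsubsection{Our approach}

We label each record with a hash of its key in a range of size
$\Theta(n\log n)$, and sort by label. It remains to separate keys that share a
label. We cannot afford to comparison-sort all the records affected: a key with
$n/2$ copies may collide with another key with probability $\Theta(1/\log n)$.

We therefore sort \emph{runs} of equal keys, treating each run as one item. A
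collision between keys $x$ and $y$ creates at most $2\min(N_x,N_y)$ boundaries
between runs, so it is charged only to the rarer key. Because
$\min(N_x,N_y)^2\le N_xN_y$, the total charge has both mean and variance
$O(n/\log n)$, whatever the multiplicities are.

Semisorting by sorting hash values and then resolving collisions is a known
strategy; see, for example, Dong et al.~\cite[Section~4.2]{Dong}. Bounding the
variance of a collision count under $4$-wise independence is also
classical~\cite{DGMP}, and weighted versions appear in second moment
estimation~\cite{AMS,TZ}. What we add is the repair by runs, together with the
charging argument that lets this variance bound handle all multiplicities at
once.

\subsubsection{Results and Organization}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, there is an algorithm that semisorts
$n$ records with keys of $O(1)$ words. Its output is always correct. For every
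$c\ge1$, with probability at least $1-n^{-c}$ it uses $O(cn)$ work and
$O(c\log n)$ depth.
\end{theorem}

Section~\ref{sec:algorithm} gives the algorithm, which can restart in two
places. Sections~\ref{sec:placement} and~\ref{sec:collisions} show that each
kind of restart is unlikely, and Section~\ref{sec:overall} deduces the theorem.

\subsection{Algorithm}\label{sec:algorithm}

\subsubsection{Parameters and notation}

We assume $n\ge1024$; smaller inputs are comparison-sorted. Let $m$ be the power
of two with $n\lambda\le m<2n\lambda$, and put
\[
r:=\lceil n/\lambda\rceil,\qquad B:=\lceil m/\lambda^3\rceil=O(n/\lambda^2).
\]
Both $r$ and $B$ are at most $n$. A label $\ell\in[m]$ has \emph{bucket}
$\ell\bmod B$ and \emph{quotient} $\lfloor \ell/B\rfloor\in[\lambda^3]$. In an
array of labeled records, a \emph{run} is a maximal interval of records with the
same key. A run is \emph{marked} if an adjacent run has the same label.
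Algorithm~\ref{alg:semisort} gives the procedure.

\begin{algorithm}[ht]
\caption{Semisort by sorting hash values and repairing runs}\label{alg:semisort}
\textbf{Input:} An array $A$ of $n$ records.\quad
\textbf{Output:} The same records, grouped by key.
\begin{enumerate}
\item \textbf{Hashing.} Draw a $4$-wise independent $h:U\to[m]$. Give each
record with key $x$ the label $h(x)$.

\item \textbf{Sampling.} Draw $r$ records independently and uniformly, with
replacement. For each $b\in[B]$, let $\sigma_b$ be the number of draws in bucket
$b$, and allocate an empty array $D_b$ of $4\lambda(\sigma_b+8\lambda)$ cells.

\item \textbf{Placement.} Cut $A$ into $r$ blocks of at most $\lambda$ records,
and perform $32\lambda$ rounds. In a round, every unfinished block, in parallel,
takes its first unplaced record, picks a uniform cell in the array of that
record's bucket, and stores the record there by compare-and-swap if the cell is
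empty. If a record is unplaced after the last round, restart from Step~1.

\item \textbf{Radix sort.} Filter the empty cells out of the concatenation
$D_0D_1\cdots D_{B-1}$. Stably sort the result by quotient, using three counting
sorts, least significant digit first.

\item \textbf{Repair.} If there are more than $4n/\lambda$ marked runs, restart
from Step~1. Otherwise, comparison-sort the marked runs by key, treating each
run as one item. Output the unmarked runs, followed by the sorted marked runs.
\end{enumerate}
\end{algorithm}

\subsubsection{Sampling and Placement Guarantees}\label{sec:placement}

The first lemma does not use the randomness of $h$.

\begin{lemma}\label{lem:placement}
For every assignment of labels, Step~3 restarts with probability at most $2/n$.
\end{lemma}

\begin{proof}
Let $n_b$ be the number of records in bucket $b$. If $n_b\le16\lambda^2$, then
$|D_b|\ge32\lambda^2\ge 2n_b$. Otherwise, $\sigma_b$ is binomial with mean
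$rn_b/n\ge n_b/\lambda>16\lambda$. By~\eqref{eq:chernoff}, except with
probability $n^{-2}$ we have $\sigma_b>n_b/(2\lambda)$, and again
$|D_b|\ge2n_b$. So, except with probability $1/n$, we have $|D_b|\ge 2n_b$ for
all $b$. Fix a sample for which this holds.

Consider a block that tries to place a record in $D_b$ in some round. Condition
on all earlier rounds and on the cells that the other blocks pick in this round.
Each other record of bucket $b$ occupies or is aimed at no more than one cell,
so fewer than $n_b$ cells of $D_b$ are occupied or picked by another block. With
probability at least $1/2$ our block avoids these cells, and then it succeeds
however the compare-and-swaps are ordered.

Count every round after the block has finished as a success too. Each round is
then a success with probability at least $1/2$ given the past, so the number of
successes stochastically dominates $\mathrm{Bin}(32\lambda,1/2)$. A block that
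does not finish has fewer than $\lambda$ successes, which has probability at
most $n^{-2}$ by~\eqref{eq:chernoff}. A union bound over the $r$ blocks adds at
most $1/n$ to the failure probability.
\end{proof}

\subsubsection{Collision Analysis}\label{sec:collisions}

The second lemma uses only the randomness of $h$. It covers all orderings of the
records at once, so the order produced by Steps~2--4 is irrelevant to it.

\begin{lemma}\label{lem:runs}
With probability at least $1-2\lambda/n$ over $h$, every ordering of the records
has at most $4n/\lambda$ marked runs.
\end{lemma}

\begin{proof}
For keys $x<y$ that occur in $A$, let $I_{xy}$ be the indicator of $h(x)=h(y)$,
and define
\[
Z:=\sum_{x<y}\min(N_x,N_y)\,I_{xy}.
\]
In any ordering, call two adjacent records a \emph{clash} if they have the same
label and different keys. A record has at most two neighbors, so keys $x$ and
$y$ are adjacent at most $2\min(N_x,N_y)$ times. Hence there are at most $2Z$
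clashes. Every marked run has a clash at one of its ends, and every clash
touches two runs. So there are at most $4Z$ marked runs.

Each $I_{xy}$ has mean $1/m$, and these indicators are pairwise independent.
Indeed, two different pairs involve at most four keys, and the second pair has a
key outside the first. Given the hash values of the other keys involved, the
second pair still collides with probability $1/m$. Therefore
\[
\E Z=\frac1m\sum_{x<y}\min(N_x,N_y),\qquad
\Var[Z]\le\frac1m\sum_{x<y}\min(N_x,N_y)^2 .
\]
In both sums the term for $x<y$ is at most $N_xN_y$, and
$\sum_{x<y}N_xN_y\le n^2/2$. Since $m\ge n\lambda$, both $\E Z$ and $\Var[Z]$
are at most $\nu:=n/(2\lambda)$. Chebyshev's inequality gives
\[
\Pr[Z>n/\lambda]\le\Pr[\,|Z-\E Z|\ge\nu\,]\le\frac1\nu=\frac{2\lambda}{n}.
\qedhere
\]
\end{proof}

\subsubsection{Restart Analysis and Overall Work Bound}\label{sec:overall}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
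An \emph{attempt} runs from Step~1 until the next restart or the output.

\emph{Correctness.}
Step~4 takes an array sorted by bucket and stably sorts it by quotient, so the
result is sorted by label. The records with a given label thus form an interval,
which is a union of runs. An unmarked run is the whole of such an interval, so
it contains every record with its key. The records of all other keys lie in
marked runs, and Step~5 makes marked runs with equal keys consecutive.

\emph{Work and depth.}
Every attempt takes $O(n)$ work and $O(\log n)$ depth, whatever the random
choices are. This is immediate for Step~1. In Step~2, we read the counts
$\sigma_b$ off a comparison sort of the $r=O(n/\lambda)$ sampled bucket indices,
and lay out the arrays with a scan. Their total size is exactly
\[
4\lambda(r+8\lambda B)=O(n).
\]
Step~3 has $32\lambda$ rounds, each of $O(r)$ work and $O(1)$ depth, followed by
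a scan to detect unfinished blocks. Step~4 is one filter and three counting
sorts. In Step~5, a scan and a filter of the run boundaries give each run's
start and length, and tell each record which run it is in. Each run inspects its
two neighbors, and filters separate the marked runs from the others. The
comparison sort is performed only on at most $4n/\lambda$ items. Finally, a scan
of the run lengths in output order gives each run its new start, and all records
move in parallel, keeping their offsets within their runs.

\emph{Restarts.}
By Lemmas~\ref{lem:placement} and~\ref{lem:runs}, an attempt ends in a restart
with probability at most $(2+2\lambda)/n$, which is at most $n^{-1/2}$ for
$n\ge1024$. Each attempt uses fresh randomness. So the probability that more
than $\lceil2c\rceil$ attempts are needed is at most $n^{-c}$.
\end{proof}

\subsection{Application: integer sorting}

The proof also contains the integer sorting result of Rajasekaran and
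Reif~\cite{RR}, and hence Corollary~3.1 of~\cite{HM}.

\begin{corollary}
In the model of Section~\ref{sec:model}, $n$ records with keys in $[n]$ can be
sorted, not necessarily stably, in $O(n)$ work and $O(\log n)$ depth \whp.
\end{corollary}

\begin{proof}
Use each key as its own label and stop after Step~4. An attempt takes $O(n)$
work and $O(\log n)$ depth, and by Lemma~\ref{lem:placement} it succeeds with
probability at least $1-2/n$.
\end{proof}

\end{document}
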